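# The mirror effect in least angle regression: exact asymptotics for Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Least angle regression never removes a variable, so its fit depends on the whole history of the selection and is not described by the theory of the lasso. This paper finds the limit of its path when the numbers of observations, variables and steps grow in proportion. The design has independent standard normal entries, up to scaling, and the coefficients are bounded. The errors are independent of the design and have a positive limiting mean square, but are otherwise arbitrary. The limit is the unique solution of two equations driven by an integrated Brownian motion that is absorbed at ±1. It gives the prediction error with and without shrinkage, and it has three consequences. The optimization bias of the least squares refit, or mirror effect, equals that of hard thresholding with random thresholds. The least angle fit after k steps has fewer than k degrees of freedom, by an amount proportional to the sample size. Finally, one additional run of the algorithm gives a stopping rule for the refit that needs no knowledge of the variance and is asymptotically efficient when the limiting signal is nonzero. All results hold uniformly up to any fixed fraction, less than one, of the full path.

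**Key words and phrases**

Degrees of freedom, High-dimensional data, Integrated Brownian motion, Least angle regression, Mallows' $C_p$, Variable selection.

## 1 Introduction

This paper determines what least angle regression (Efron et al., 2004) does on a large Gaussian design, and where it should be stopped when the selected variables are refitted by least squares. The question comes from Jansen (2014). A false positive is selected because it happens to fit the errors, so it lowers Mallows' $C_p$ while raising the prediction error. Jansen calls this the mirror effect and derives a correction for signal-plus-noise data. For least angle regression he proposes an approximation. It assumes that the true model has essentially been found, and that the selection event can be replaced by a rotated box. He supports the approximation by simulations with twice as many variables as observations.

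An older question concerns the least angle fit itself. Efron et al. (2004) assign $k$ degrees of freedom to the fit after $k$ steps. They prove this for orthogonal designs and under a positive cone condition, and recommend it as an approximation elsewhere. For the lasso, the degrees of freedom do equal the expected model size (Zou et al., 2007; Tibshirani and Taylor, 2012). This is the sense in which shrinkage is said to undo the mirror effect.

In the proportional regime the lasso is well understood, as regards both its risk (Bayati and Montanari, 2012) and its false discoveries (Su et al., 2017). The degrees of freedom of its least squares refit are also known (Tibshirani, 2015; Mikkelsen and Hansen, 2018). These results rest on the convex problem that the lasso solves at each penalty value. Least angle regression has no such description, since it keeps a variable whose coefficient has changed sign. Su (2018) shows that the two paths coincide at an early stage for Gaussian designs, and Gregory and Nordman (2026) relate the algorithm to a population path. To our knowledge, no limit has been found when the number of steps is proportional to the sample size.

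Theorem 1 gives this limit for independent normal design entries, bounded coefficients and errors independent of the design. It does not require that the true model be found. Theorem 2 gives the exact counterpart of Jansen's threshold formula. Theorem 3 shows that the rule of $k$ degrees of freedom fails at first order, always in the same direction: the shrinkage in least angle regression more than undoes the mirror effect. Theorem 4 provides the stopping rule.

Several tools are borrowed. The design is revealed by the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Fletcher and Rangan (2012) observed that residual correlations of irrelevant columns form a Brownian motion in an idealized orthogonal matching pursuit. Lemma 3 gives such a representation for all unselected columns along the actual least angle path. Writing a shrunken fit as a time average of unshrunken fits is familiar from Osher et al. (2016). The main work here is to close the resulting equations and to prove uniqueness despite their degeneracy at the start of the path.

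## 2 Least angle regression with and without shrinkage

### 2.1 The path and its optimization bias

The observations follow the model $Y=K\boldsymbol\beta+\varepsilon$, where $K$ has $n$ rows and columns $x_1,\dots,x_m$. The following assumptions hold throughout, as $n\to\infty$.

**Assumption 1** *The entries of $K$ are independent $N(0,1/n)$, and $m/n\to\kappa\in(0,\infty)$.*

**Assumption 2** *The coefficients $\beta_j$ are deterministic and uniformly bounded. Their empirical distribution converges weakly to a law $\pi$.*

**Assumption 3** *The vector $\varepsilon$ is independent of $K$, and $\|\varepsilon\|^2/n\to\sigma^2\in(0,\infty)$ in probability.*

Sparsity corresponds to an atom of $\pi$ at zero. The errors may be non-normal and mutually dependent. The columns are used as they are, without centring or rescaling.

We index the path by $\theta$, the reciprocal of the common absolute correlation of the active variables. Let $S(\theta)$ be the active set, with $S(0)$ empty, and let $r(\theta)$ be the least squares residual of $Y$ on the columns in $S(\theta)$. Variable $j$ enters, and stays, when

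$$C_j(\theta)=\int_0^\theta x_j^Tr(u)\,du \tag{1}$$

first reaches $\pm1$. Ties are ordered by index. The least angle fit is $Y-\theta^{-1}\int_0^\theta r(u)\,du$. Indeed, this fit lies in the span of the active columns. Its residual has inner product $\pm1/\theta$, of constant sign, with each active column, and a smaller absolute inner product with the others. These properties define the algorithm of Efron et al. (2004), without the lasso modification.

Let $\theta_k$ be the time of the $k$th entry, with $\theta_0=0$. Let $S_k$ contain the first $k$ variables, and let $P_k$ project on their span. The estimator without shrinkage is $\hat\mu_k=P_kY$, with residual $r_k$. The estimator with shrinkage, $\tilde\mu_k$, is the least angle fit at the end $\theta_{k+1}$ of step $k$.

For either estimator $\mu_k$, define the realized prediction error, Mallows' criterion and the realized degrees of freedom per observation by

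$$\mathrm{PE}(\mu_k)=\frac{\|\mu_k-K\boldsymbol\beta\|^2}{n},\qquad \Delta_p(\mu_k)=\frac{\|Y-\mu_k\|^2+2k\sigma^2}{n}-\sigma^2,\qquad d(\mu_k)=\frac{\varepsilon^T\mu_k}{n\sigma^2}.$$

Since $\varepsilon^TY/n\to\sigma^2$ in probability, the optimization bias is, uniformly in $k$,

$$\mathrm{PE}(\mu_k)-\Delta_p(\mu_k)=2\sigma^2\{d(\mu_k)-k/n\}+o_P(1). \tag{2}$$

For $\hat\mu_k$, Jansen (2014) approximates the expected bias by twice the expectation of the mirror term $M_k=(\|P_k\varepsilon\|^2-k\sigma^2)/n$.

### 2.2 The limit equations

Let $\beta\sim\pi$, and let $B$ be an independent standard Brownian motion. Given functions $R>0$ and $\alpha$, put

$$V(\theta)=\beta\alpha(\theta)+B\{R(\theta)\},\qquad C(\theta)=\int_0^\theta V(u)\,du,\qquad T=\inf\{\theta:|C(\theta)|\ge1\}. \tag{3}$$

These represent the residual correlation of a typical variable, its integral (1) and its entry time. Further, put

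$$s(\theta)=\kappa P(T\le\theta),\qquad \gamma^2(\theta)=\sigma^2+\kappa E(\beta^2;T>\theta),\qquad R_\circ=\sigma^2+\kappa E\beta^2 .$$

Thus $s$ is the model size per observation, and $\gamma^2$ is the error variance plus the signal not yet selected.

**Definition 1** *A solution on $[0,\bar\theta]$ is a pair of continuous functions $R>0$ and $\alpha$ for which $s(\bar\theta)<1$ and, for all $\theta\le\bar\theta$,*

$$R(\theta)=R_\circ-\kappa E\left\{\frac{V(T)^2}{1-s(T)};\,T\le\theta\right\}, \tag{4}$$

$$\frac{\alpha(\theta)}{R(\theta)}=\frac1{R_\circ}+\kappa E\left\{\frac{\beta V(T)}{R(T)\gamma^2(T)};\,T\le\theta\right\}. \tag{5}$$

Equation (4) accumulates the drops in the residual sum of squares. Equation (5) records how the selected variables change the visibility of the remaining signal. We write $\bar\alpha(\theta)=\theta^{-1}\int_0^\theta\alpha(u)\,du$, and define such averages at $\theta=0$ by continuity.

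### 2.3 The limit of the path

**Theorem 1** *There are $\theta_\infty\in(0,\infty]$ and a pair $(R,\alpha)$, solving (4) and (5) on every $[0,\bar\theta]\subset[0,\theta_\infty)$, for which $s$ increases continuously and strictly from $0$ to $\min(1,\kappa)$. The solution on each such interval is unique.*

*Let Assumptions 1–3 hold, fix $s_1<\min(1,\kappa)$, and write $\theta=s^{-1}(k/n)$. Then, with errors that tend to zero in probability uniformly over $k\le s_1n$,*

$$\theta_k\approx\theta,\qquad \|r_k\|^2/n\approx R(\theta),\qquad d(\hat\mu_k)\approx1-\alpha(\theta),\qquad d(\tilde\mu_k)\approx1-\bar\alpha(\theta),$$

$$\mathrm{PE}(\hat\mu_k)\approx\sigma^2+R(\theta)-2\sigma^2\alpha(\theta),\qquad \mathrm{PE}(\tilde\mu_k)\approx\sigma^2+\frac2{\theta^2}\int_0^\theta uR(u)\,du-2\sigma^2\bar\alpha(\theta),$$

$$M_k\approx\sigma^4\left\{\frac{1-s(\theta)}{\gamma^2(\theta)}-\frac{\alpha(\theta)^2}{R(\theta)}\right\},\qquad \frac1m\sum_{j\in S_k}f(\beta_j)\approx E\{f(\beta);T\le\theta\},$$

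*the last for each bounded continuous $f$.*

Uniqueness is proved in Appendix A, and the rest in Appendix B. If the proportion of zero coefficients tends to $\pi(\{0\})$, the last statement extends to the indicator of zero, by approximation with continuous functions. The false discovery proportion at a fixed $\theta>0$ then tends to $P(\beta=0\mid T\le\theta)$.

## 3 The mirror effect along the path

### 3.1 Selection as thresholding at random levels

The event $T>\theta$ involves the whole past of $V$. It can nevertheless be written as a condition on a single normal variable. For $0<\rho\le R(\theta)$ and $u\le\theta$, put

$$X=B(\rho),\qquad U(u)=V(u)-X,\qquad \bar U(u)=\frac1u\int_0^uU(v)\,dv .$$

Since $R$ is nonincreasing, $X$ is independent of $(\beta,U)$. As $C(u)=u\{X+\bar U(u)\}$,

$$T>\theta\iff x_-<X<x_+,\qquad x_+=\min_{0<u\le\theta}\Big\{\frac1u-\bar U(u)\Big\},\quad x_-=\max_{0<u\le\theta}\Big\{-\frac1u-\bar U(u)\Big\}. \tag{6}$$

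In this section we take $\rho=R(\theta)$, so that $V(\theta)=\beta\alpha(\theta)+X$, and set $\lambda_\pm=x_\pm+\beta\alpha(\theta)$. A variable is then unselected exactly when $\lambda_-<V(\theta)<\lambda_+$. Given $\beta$, the thresholds are independent of $V(\theta)$. Let $\phi_\rho$ denote the $N(0,\rho)$ density.

**Theorem 2** *For $0<\theta<\theta_\infty$, with all functions evaluated at $\theta$,*

$$1-\alpha-s=\kappa E\big\{\lambda_+\phi_R(\lambda_+-\beta\alpha)-\lambda_-\phi_R(\lambda_--\beta\alpha);\ \lambda_-<\lambda_+\big\}. \tag{7}$$

*Hence, under Assumptions 1–3 and for $k/n\to s(\theta)$, the bias $\mathrm{PE}(\hat\mu_k)-\Delta_p(\hat\mu_k)$ converges in probability to $2\sigma^2$ times the right side of (7).*

The proof is in Appendix C. Formally setting $\kappa=1$, $\beta=0$, $R=\sigma^2$ and $\lambda_\pm=\pm\lambda$ gives the bias $4\sigma^2\lambda\phi_{\sigma^2}(\lambda)$, which is Jansen's correction for signal-plus-noise data. The random design alters that formula in three ways. The signal is multiplied by $\alpha$, the variance becomes $R$, and the thresholds become random.

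### 3.2 Shrinkage overcompensates

Keep $\rho=R(\theta)$. Given $(\beta,U)$, let $\psi(x)$ be the value of the stopped process $C(\theta\wedge T)$ when $X=x$. This function increases from $-1$ to $1$. For soft thresholding the corresponding function is continuous. Here it can jump, because a path that has just touched the boundary stays there, while a nearby path may return to the interior. Define

$$D(\theta)=\frac\kappa\theta\,E\sum_x\{\psi(x+)-\psi(x-)\}\,\phi_{R(\theta)}(x).$$

**Theorem 3** *For every $0<\theta<\theta_\infty$,*

$$1-\bar\alpha(\theta)=s(\theta)-D(\theta),\qquad D(\theta)>0. \tag{8}$$

*Hence, under Assumptions 1–3 and for $k/n\to s(\theta)$, the difference $\Delta_p(\tilde\mu_k)-\mathrm{PE}(\tilde\mu_k)$ converges in probability to $2\sigma^2D(\theta)>0$. If $\varepsilon\sim N(0,\sigma^2I)$, the degrees of freedom $\mathrm{df}_k=\sigma^{-2}\sum_i\mathrm{cov}(\tilde\mu_{k,i},Y_i\mid K)$ satisfy*

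$$(k-\mathrm{df}_k)/n\to D(\theta)\quad\text{in probability.}$$

The proof is in Appendix C. The rule $\mathrm{df}_k=k$ thus fails at first order for typical Gaussian designs, at every aspect ratio, with or without signal. The theorem gives the sign and order of the deficit. It does not say that the constant $D(\theta)$ is large.

## 4 A stopping rule for estimation without shrinkage

The correction (7) depends on the unknown $\pi$. By Theorem 1, however, the limit is the same for all error vectors with the same limiting mean square. A vanishing perturbation of the data therefore leaves it unchanged, although the estimator is discontinuous. This justifies a data perturbation estimate of the kind used by Breiman (1992), Ye (1998), Tian (2020) and Oliveira et al. (2021), with a single draw for the whole path.

Draw $\zeta\sim N(0,\tau_n^2I)$ independently of $(K,\varepsilon)$. Run the algorithm on $Y+\zeta$, and call the least squares residuals $r_k'$. Put

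$$\hat\alpha_k=\frac{\zeta^Tr_k'}{n\tau_n^2},\qquad \hat\sigma^2=\frac{(1+m/n)\|Y\|^2-\|K^TY\|^2}{n},\qquad \hat\Delta_k=\frac{\|r_k\|^2}n+\hat\sigma^2(1-2\hat\alpha_k).$$

Up to negligible terms, $\hat\sigma^2$ is the estimator of Dicker (2014). The criterion $\hat\Delta_k$ is Mallows' criterion with estimated variance, plus the correction $2\hat\sigma^2(1-\hat\alpha_k-k/n)$.

**Theorem 4** *Let Assumptions 1–3 hold, let $\tau_n\to0$ with $n\tau_n^2/\log n\to\infty$, and fix $s_1<\min(1,\kappa)$. Then*

$$\max_{k\le s_1n}|\hat\Delta_k-\mathrm{PE}(\hat\mu_k)|\to0\quad\text{in probability.}$$

*If $\pi$ is not the point mass at zero and $\hat k$ minimizes $\hat\Delta_k$ over $k\le s_1n$, then*

$$\mathrm{PE}(\hat\mu_{\hat k})\Big/\min_{k\le s_1n}\mathrm{PE}(\hat\mu_k)\to1\quad\text{in probability.}$$

The proof is in Appendix C. Theorems 1–4 concern prediction at the observed design points. They give no rates of convergence, and no relative errors for quantities that tend to zero. Correlated and non-Gaussian designs, including the uniform design in Jansen's simulations, are not covered.

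## Appendices

## A Uniqueness for the limit equations

### A.1 Moment identities

Representation (6) needs only that $R$ is bounded, nonincreasing and bounded away from zero, and that $\alpha$ is bounded and measurable. For fixed $\rho$, the bounds $x_\pm$ are continuous in $\theta$ and $x_+-x_-\le2/\theta$. Since $X$ has a bounded density,

$$P(T=\theta)=0,\qquad P\Big\{\max_{u\le\theta}|C(u)|=1\Big\}=0,\qquad P(T>\theta)\le\frac{2}{\theta\sqrt{2\pi\rho}}. \tag{9}$$

Write $t=1/R$, $a=\alpha/R$ and $W(v)=vB(1/v)$. By time inversion, $W$ is a standard Brownian motion. The process $tV=W(t)+\beta a$ is adapted to the filtration generated by $\beta$ and by $W$ up to time $t(\theta)$, and $T$ is a stopping time for this filtration.

**Lemma 1** *For any solution and any constant $v\ge t(\theta)$, the following hold at $\theta$:*

$$a\gamma^2=1+\kappa E\{\beta W(v);T\le\theta\},\qquad t(1-s)=a^2\gamma^2+\kappa E\{W(v)^2-v;T\le\theta\}, \tag{10}$$

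$$1-\alpha=\kappa E\{W(v)V(\theta);T\le\theta\}. \tag{11}$$

**Proof.** The functions $t,a,s,\gamma^2$ are continuous and of bounded variation. With $Z=t(T)V(T)$, equations (4) and (5) read

$$(1-s)\,dt=\kappa E(Z^2;T\in d\theta),\qquad \gamma^2\,da=\kappa E(\beta Z;T\in d\theta).$$

Also $d\gamma^2=-\kappa E(\beta^2;T\in d\theta)$. The product rule gives

$$d(a\gamma^2)=\kappa E\{\beta(Z-\beta a);T\in d\theta\},\qquad d\{t(1-s)-a^2\gamma^2\}=\kappa E\{(Z-\beta a)^2-t;T\in d\theta\}.$$

Here $Z-\beta a(T)=W\{t(T)\}$, and the initial values are $1$ and $0$. Integration and optional stopping, for the martingales $W(v)$ and $W(v)^2-v$, give (10).

Taking $v=t$ in (10), we find

$$\kappa E[W(t)\{W(t)+\beta a\};T\le\theta]=(t-a^2\gamma^2)+a(a\gamma^2-1)=t-a.$$

Division by $t$ gives (11) for $v=t$. The martingale property extends it to $v\ge t$. □

### A.2 Growth and sensitivity

Take two solutions $(R,\alpha)$ and $(\tilde R,\tilde\alpha)$ on $[0,\bar\theta]$, built on the same $(\beta,B)$. Put

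$$\delta=|R-\tilde R|+|\alpha-\tilde\alpha|,\qquad e(\theta)=\max_{u\le\theta}|C(u)-\tilde C(u)|,\qquad p(\theta)=\exp\{-1/(2R_\circ\theta^2)\}.$$

In this appendix, constants hidden in $\lesssim$ may depend on the model, on $\bar\theta$ and on the two solutions. The norm $\|\cdot\|_2$ is that of $L^2(P)$.

**Lemma 2** *For $0<\theta\le\bar\theta$ and $0<u<v\le\bar\theta$:*

1. $R_\circ-R(\theta)+|1-\alpha(\theta)|\lesssim p(\theta)^{0.9}$;
2. $\delta(\theta)\lesssim p(\theta)^{0.9}\,\|e(\theta)\|_2$;
3. *both $R(u)-R(v)$ and $s(v)-s(u)$ are* $\gtrsim(v-u)\,p(u)^{1.1}$;
4. $P(T>\bar\theta\mid\beta)>0$.

**Proof.** *Parts 1 and 2.* Apply (6) to both solutions with $\rho=\min\{R(\theta),\tilde R(\theta)\}$. On $[0,\theta]$, both $|U|$ and $|\tilde U|$ are bounded by

$$N=c_0+\max_{\rho\le r\le R_\circ}|B(r)-B(\rho)|$$

for a constant $c_0$. Put

$$\Lambda=\sup_{|x|\ge1/\theta-N}(1+|x|+N)^4\phi_\rho(x).$$

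We claim that $\|\Lambda\|_2\lesssim p(\theta)^{0.9}$. Always $\Lambda\lesssim(1+N)^4$, which suffices for $\theta$ away from zero. On the event $N\le0.01/\theta$, the supremum involves only $|x|\ge0.99/\theta$, so $\Lambda\lesssim p(\theta)^{0.9}$ because $\rho\le R_\circ$. For small $\theta$, the complementary event has probability at most

$$4\exp[-(0.01/\theta-c_0)^2/\{2(R_\circ-\rho)\}].$$

As $\theta\to0$ we have $\rho\to R_\circ$, so this is eventually below any fixed power of $p(\theta)$. The claim follows by the Cauchy–Schwarz inequality.

Now use (10) with $v=1/\rho$, so that $W(v)=X/\rho$. It expresses $a$, and then $t$, through the four moments $E(f;T\le\theta)$ with $f=1,\beta^2,\beta X,X^2$. The denominators $\gamma^2$ and $1-s$ are bounded away from zero, and $t\ge1/R_\circ$. Therefore

$$R_\circ-R(\theta)+|1-\alpha(\theta)|\lesssim E(1+X^2;T\le\theta),\qquad \delta(\theta)\lesssim E\big(1+X^2;\{T\le\theta\}\triangle\{\tilde T\le\theta\}\big).$$

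Entry by time $\theta$, in either solution, requires $|X|\ge1/\theta-N$. Integrating over $X$ first, the first expectation is $\lesssim E\Lambda$. This proves part 1.

For part 2, note that $e(\theta)$ does not depend on $X$. A time $u$ attaining an extremum in (6) satisfies $1/u\le1/\theta+2N$, by comparison with the value at $\theta$. Hence

$$|x_\pm-\tilde x_\pm|\le(1/\theta+2N)\,e(\theta).$$

The symmetric difference confines $X$ to two intervals of at most this length, and on it $1/\theta\le|X|+N$. The second expectation is thus $\lesssim E\{\Lambda e(\theta)\}$, which proves part 2.

*Parts 3 and 4.* Since $p$ is increasing, subdivision reduces part 3 to the case $v\le2u$. Consider the event

$$\mathcal E=\Big\{\max_{w\le v}|U(w)|\le0.01/v\Big\}.$$

For $v$ below a small constant $v_0$, take $\rho=R(v)$. Then $P(\mathcal E)\ge1/2$ and $\rho\ge0.95R_\circ$.

For $v\ge v_0$, take $\rho=R(\bar\theta)/2$. By (4) and (5), $\alpha$ is constant on every interval where $R$ is constant, so $\alpha$ is a continuous function of $R$. By the support theorem for Brownian motion, $B\{R(w)\}-B(\rho)$ stays within $0.01/\bar\theta$ of $-\beta\alpha(w)$ on $[0,\bar\theta]$ with positive probability, for each $\beta$. This bounds $P(\mathcal E)$ from below, uniformly in $v$. Together with the independent event $|X|<0.5/\bar\theta$, it also proves part 4.

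On $\mathcal E$, the function $y(w)=1/w-\bar U(w)$ has derivative

$$-w^{-2}-\{U(w)-\bar U(w)\}/w\le-0.98\,w^{-2},\qquad w\le v,$$

and $x_-<0$. By (6), $T\in(u,v]$ whenever $y(v)\le X<y(u)$. This interval has length at least $0.98(v-u)/v^2$ and lies in $[0.99/v,\,1.01/u]$. On it, $V(T)\ge0.98/\bar\theta$ and $\phi_\rho\gtrsim p(u)^{1.1}$, for either choice of $\rho$. Part 3 follows from the definition of $s$ and from (4). □

### A.3 The contraction

Suppose that the two solutions agree on $[0,\theta^*]$, where $0\le\theta^*<\bar\theta$. We show that they agree up to $\theta'=\theta^*+h$ for small $h$. By continuity, this proves uniqueness. Put

$$\eta=\sup_{0<u\le\theta'}\frac{\delta(u)}{p(u)^{0.9}},\qquad \omega=R(\theta^*)-\min\{R(\theta'),\tilde R(\theta')\}.$$

Part 1 of Lemma 2 shows that $\eta<\infty$, and $\omega\to0$ as $h\to0$.

For $0\le r\le R_\circ$, let $\vartheta(r)$ be the length of $\{u\le\theta':R(u)>r\}$, and define $\tilde\vartheta$ likewise. These two functions agree outside an interval of length $\omega$. Suppose that $u=\tilde\vartheta(r)<\vartheta(r)=v$. Then $\tilde R(u)=r\le R(v)$, so part 3 gives

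$$(v-u)\,p(u)^{1.1}\lesssim R(u)-R(v)\le\delta(u)\le\eta\,p(u)^{0.9}.$$

Part 1 gives $R_\circ-r\lesssim p(u)^{0.9}$. Combining these, and arguing symmetrically,

$$|\vartheta(r)-\tilde\vartheta(r)|\lesssim\eta\,(R_\circ-r)^{-2/9}. \tag{12}$$

For $u\le\theta'$, integration by parts gives

$$C(u)-\tilde C(u)=\beta\int_0^u(\alpha-\tilde\alpha)+\int_0^{R_\circ}\{u\wedge\vartheta(r)-u\wedge\tilde\vartheta(r)\}\,dB(r).$$

The first term is $\lesssim\eta h$ in absolute value. To bound the second, let $r_1\ge r_2$ be the two numbers $R(u)$ and $\tilde R(u)$. The integrand vanishes below $r_2$. Above $r_1$ it equals $\vartheta-\tilde\vartheta$. By Doob's inequality and (12),

$$\Big\|\sup_{r_1}\Big|\int_{r_1}^{R_\circ}(\vartheta-\tilde\vartheta)\,dB\Big|\,\Big\|_2\lesssim\eta\,\omega^{5/18}.$$

On $[r_2,r_1]$ the integrand is, up to sign, a nondecreasing function $g$ with $g(r_2)=0$. By (12), $g(r)\lesssim\eta(r_1-r)^{-2/9}$. Let $H$ be the Hölder seminorm of order $1/3$ of $B$ on $[0,R_\circ]$, which is square integrable. Two integrations by parts give

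$$\Big|\int_{r_2}^{r_1}g\,dB\Big|=\Big|\int_{r_2}^{r_1}\{B(r_1)-B(r)\}\,dg(r)\Big|\le\frac H3\int_{r_2}^{r_1}(r_1-r)^{-2/3}g(r)\,dr\lesssim H\eta\,\omega^{1/9}.$$

Altogether $\|e(\theta')\|_2\lesssim\eta(h+\omega^{1/9})$. Part 2 now yields $\eta\lesssim\eta(h+\omega^{1/9})$, with a constant independent of $h$. Hence $\eta=0$ for small $h$. □

## B Proof of Theorem 1

### B.1 An exact representation

First let $\varepsilon=\sqrt n\,\sigma_nx_0$, where $\sigma_n\to\sigma$ and $x_0\sim N(0,I/n)$ is independent of $K$. Then $Y=Ab$, with $A=(x_0,K)$ and $b=(\sqrt n\,\sigma_n,\beta_1,\dots,\beta_m)$. Put

$$R_k=\|r_k\|^2/n,\qquad \gamma_k^2=n^{-1}\sum_{i\notin S_k}b_i^2,$$

where the sum includes $i=0$. Let $Q_k$ project on the orthogonal complement of $\mathcal H_k=\mathrm{span}(Y,x_j:j\in S_k)$.

**Lemma 3** *On an extension of the probability space there are independent standard Brownian motions $B_0,\dots,B_m$ and random numbers $\alpha_k$ such that, for $k<\min(n-1,m)$ and $i\notin S_k$,*

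$$x_i^Tr_k=b_i\alpha_k+B_i(R_k),\qquad \alpha_k\gamma_k^2=R_k-\frac1n\sum_{l\notin S_k}b_lB_l(R_k). \tag{13}$$

*If $j$ enters at step $k+1$, then*

$$R_k-R_{k+1}=\frac{R_{k+1}}{R_k}\,\frac{(x_j^Tr_k)^2}{n\|Q_kx_j\|^2}. \tag{14}$$

*For $i=j$ and for $i=0$, the variable $n\|Q_kx_i\|^2$ is $1-b_i^2/(n\gamma_k^2)$ times a $\chi^2_{n-k-1}$ variable.*

**Proof.** Let $\mathcal V_k\subset\mathbb R^{m+1}$ be the span of $b$ and of the coordinate vectors $e_j$ with $j\in S_k$. Then $A\mathcal V_k=\mathcal H_k$. Let $\Pi_k$ project on $\mathcal V_k^\perp$. At stage $k$ we have revealed $A$ on $\mathcal V_k$ and $A^T$ on $\mathcal H_k$. The induction hypothesis is that the remaining block $Q_kA\Pi_k$ has, conditionally, independent $N(0,1/n)$ entries in orthonormal bases of $\mathcal V_k^\perp$ and $\mathcal H_k^\perp$.

The residuals $r_0,\dots,r_k$ lie in $\mathcal H_k$, so the next index $j$ is already determined. Revealing $x_j$ exposes one column of the block, in the direction $\Pi_ke_j$. Since $Q_kx_i=Q_kA\Pi_ke_i$ and $\|\Pi_ke_i\|^2=1-b_i^2/(n\gamma_k^2)$, the chi-squared statements follow.

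Next put $q=Q_kx_j/\|Q_kx_j\|$ and reveal $A^Tq$. This exposes one row of what is left of the block, and preserves the induction hypothesis. It also shows that

$$A^Tq\equiv n^{-1/2}\xi\pmod{\mathcal V_{k+1}},$$

where $\xi$ is standard normal and independent of everything revealed before it. Its component in $\mathcal V_{k+1}$ is supplied by independent randomization. The initial stage is the same, with $b$ and $Y$ in place of $e_j$ and $x_j$.

The vector $z_k=r_k/R_k$ is the unique element of $\mathcal H_k$ that is orthogonal to the active columns and has $Y^Tz_k=n$. Therefore

$$z_{k+1}=z_k-\frac{x_j^Tz_k}{\|Q_kx_j\|}\,q .$$

Put $t_k=1/R_k=\|z_k\|^2/n$. Since $q\perp z_k$, taking squared norms gives (14). Moreover,

$$A^T(z_{k+1}-z_k)\equiv\pm(t_{k+1}-t_k)^{1/2}\xi\pmod{\mathcal V_{k+1}},$$

and the sign and the length $t_{k+1}-t_k$ are known before $\xi$. Likewise $A^Tz_0\equiv t_0^{1/2}\xi\pmod{\mathcal V_0}$, for the initial $\xi$.

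Interpolate these increments by independent Brownian bridges, and continue independently after the last. The result is a standard Brownian motion $W$ in $\mathbb R^{m+1}$ with $A^Tz_k\equiv W(t_k)\pmod{\mathcal V_k}$. On the coordinates outside $S_k$, every element of $\mathcal V_k$ is a multiple of $b$. Multiplying by $R_k$ and setting $B_i(r)=rW_i(1/r)$ gives the first part of (13). The second follows from $\sum_{l\notin S_k}b_lx_l^Tr_k=Y^Tr_k=nR_k$. □

### B.2 Passage to the limit

Fix $s_2$ with $s_1<s_2<\min(1,\kappa)$. Put $k_2=\lfloor s_2n\rfloor$ and $B_i^*=\max_{r\le2R_\circ}|B_i(r)|$. We use four facts.

(a) The empirical law of $(\beta_j,B_j)$, $j\ge1$, converges weakly to the law of $(\beta,B)$.

(b) The average $m^{-1}\sum_{j\ge1}(B_j^*)^4$ is bounded by a constant, and $B_0^*\le n^{1/4}$.

(c) $R_0\to R_\circ$, and the chi-squared variables of Lemma 3 equal $(n-k)\{1+o(1)\}$, uniformly over $k\le k_2$.

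(d) $R_{k_2}$ is bounded below by a positive constant.

For any fixed tolerance, and any fixed bounded continuous test function in (a), each fact fails with probability $O(n^{-2})$. For (a)–(c) this follows from the inequalities of Hoeffding and Rosenthal and from normal and chi-squared tail bounds. For (d), the residual sum of squares of any fixed model of size $k_2$ is stochastically at least $\sigma_n^2\chi^2_{n-k_2}$. The bound $P(\chi_l^2\le cl)\le(ec)^{l/2}$, with $c$ small, then allows a union bound over all $2^m$ models.

Every subsequence has a further subsequence along which (a)–(d) hold almost surely. Fix such a realization. The rest of this subsection is deterministic.

*Compactness.* By (13) and (b), the $\alpha_k$ are bounded and $|x_j^Tr_k|$ is at most a constant times $1+B_j^*$. Thus (14) becomes

$$R_k-R_{k+1}=\{1+o(1)\}\frac{\{\beta_j\alpha_k+B_j(R_k)\}^2}{n-k}, \tag{15}$$

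uniformly over $k<k_2$. Over any $hn$ consecutive steps, $R_k$ changes by $O(\sqrt h)$, by (b) and the Cauchy–Schwarz inequality. By (13), the change in $\alpha_k$ is bounded by $O(\sqrt h)+o(1)$ plus a constant times the average modulus of continuity of the $B_j$ at scale $O(\sqrt h)$. By (a) and (b), this bound vanishes as $n\to\infty$ and then $h\to0$. Along a further subsequence, $R_k$ and $\alpha_k$ therefore converge uniformly to continuous functions of $k/n$.

Let $k(\theta)=\min\{|S(\theta)|,k_2\}$, and put $R^n(\theta)=R_{k(\theta)}$ and $\alpha^n(\theta)=\alpha_{k(\theta)}$. By Helly's theorem we may assume that $k(\theta)/n$ converges for every $\theta$. Then $(R^n,\alpha^n)$ converges pointwise and boundedly to a pair $(R,\alpha)$, with $R$ nonincreasing and bounded away from zero.

*Entry times.* Let $T^n$ and $T$ be the functionals of $(\beta,B)$ that (3) defines from these pairs, and put $T_j^n=T^n(\beta_j,B_j)$. By (1) and (13), the first $k_2$ variables enter at their times $T_j^n$, and

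$$k(\theta)=\min\big[k_2,\ \#\{j:T_j^n\le\theta\}\big].$$

Along any convergent sequence of arguments $(\beta,B)$, the integrals $C^n$ converge locally uniformly to $C$. By (9), applied at rational $\theta$, the path $|C|$ almost surely exceeds $1$ immediately after $T$. The extended continuous mapping theorem then shows that the empirical law of $(\beta_j,B_j,T_j^n)$ converges to the law of $(\beta,B,T)$.

By (9), $T$ is finite and has no atoms. Hence $k(\theta)/n\to\min\{s(\theta),s_2\}$ uniformly in $\theta$. It follows that $R$ and $\alpha$ are continuous and that $(R^n,\alpha^n)$ converges uniformly.

*The equations.* Let $\bar\theta$ be the first time at which $s=s_2$, and take $\theta<\bar\theta$. Sum (15) over the variables with $T_j^n\le\theta$. The limit is (4), with uniform integrability supplied by (b). The second part of (13) tends to

$$\alpha\gamma^2=R-\kappa E\{\beta B(R);T>\theta\}=R+\kappa E\{\beta B(R);T\le\theta\}.$$

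In the notation of Appendix A.1, optional stopping turns this into $a\gamma^2=1+\kappa E[\beta W\{t(T)\};T\le\theta]$. Taking differentials gives $\gamma^2\,da=\kappa E(\beta Z;T\in d\theta)$, which is (5). By continuity, $(R,\alpha)$ is a solution on $[0,\bar\theta]$.

This proves existence up to any $s_2<\min(1,\kappa)$. By Appendix A, these solutions are unique, they extend one another, and $s$ is strictly increasing. All subsequential limits are therefore equal, so the convergence holds in probability along the full sequence.

*The stated limits.* Inverting $k(\theta)/n\to s(\theta)$ gives the limits of $\theta_k$ and $R_k$. The joint empirical law gives the limit of $m^{-1}\sum_{j\in S_k}f(\beta_j)$. By (13) with $i=0$, and by the chi-squared statement,

$$\frac{\varepsilon^Tr_k}n=\sigma_n^2\alpha_k+\frac{\sigma_nB_0(R_k)}{\sqrt n}\approx\sigma^2\alpha,\qquad \frac{\|Q_k\varepsilon\|^2}n\approx\sigma^2(1-s)\Big(1-\frac{\sigma^2}{\gamma^2}\Big). \tag{16}$$

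The limits for $\hat\mu_k$ follow from $\hat\mu_k-K\boldsymbol\beta=\varepsilon-r_k$. Those for $\tilde\mu_k$ follow by averaging over $\theta$, using $r(u)^Tr(v)=\|r(u\vee v)\|^2$. The limit of $M_k$ follows from

$$\|P_k\varepsilon\|^2=\|\varepsilon\|^2-(\varepsilon^Tr_k)^2/\|r_k\|^2-\|Q_k\varepsilon\|^2 .$$

For later use, (13) with $k=0$ also gives

$$\|K^TY\|^2/n\to\kappa(E\beta^2+R_\circ)=(1+\kappa)R_\circ-\sigma^2. \tag{17}$$

### B.3 General errors

By conditioning on $\varepsilon$ and passing to subsequences, we may take $\varepsilon$ deterministic, with $\sigma_n=\|\varepsilon\|/\sqrt n\to\sigma$. Given $\boldsymbol\beta$, all quantities in Theorem 1, (16) and (17) are functions of the Gram matrix of $(\varepsilon,K)$.

In the model of Appendix B.1, the event $\big|\|x_0\|-1\big|\le n^{-2}$ has probability of order $n^{-3/2}$. Facts (a)–(d) fail with probability $O(n^{-2})$. They therefore still hold in probability conditionally on this event, and so do all conclusions of Appendix B.2.

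Given $\|x_0\|=c$, rotational invariance shows that the Gram matrix in that model is distributed as the Gram matrix of $(c\varepsilon,K)$. Replacing this pair by $(\varepsilon,K/c)$ leaves the sets $S_k$ unchanged, and multiplies entry times and inner products by powers of $c\to1$. Finally, by Pinsker's inequality, the laws of $K/c$ and $K$ are within total variation distance $O(|c-1|\sqrt{nm})=O(1/n)$. All conclusions thus hold for $(\varepsilon,K)$. □

## C Proofs of Theorems 2, 3 and 4

### C.1 Proof of Theorem 2

Take $v=1/R(\theta)$ in (11), so that $W(v)=X/R$. Since $E\{XV(\theta)\}=R$, (6) gives

$$1-\alpha=\kappa-\kappa E\Big\{\int_{x_-}^{x_+}\frac xR\,(x+\beta\alpha)\,\phi_R(x)\,dx;\ x_-<x_+\Big\}.$$

As $x\phi_R(x)/R=-\phi_R'(x)$, the integral equals

$$\int_{x_-}^{x_+}\phi_R(x)\,dx-\lambda_+\phi_R(x_+)+\lambda_-\phi_R(x_-).$$

The first term contributes $\kappa P(T>\theta)=\kappa-s$, and (7) follows. The statement on the bias follows from (2) and Theorem 1. □

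### C.2 Proof of Theorem 3

Apply (11) at every $u\le\theta$, with the same $v=1/R(\theta)$, and integrate over $u$. This gives

$$\theta\{1-\bar\alpha(\theta)\}=\frac\kappa{R(\theta)}E\big[X\{C(\theta)-C(\theta\wedge T)\}\big]=\kappa\theta-\frac{\kappa}{R(\theta)}E\{X\psi(X)\}.$$

Increasing $X$ raises the whole path $C$. The function $\psi$ is therefore nondecreasing, with limits $-1$ and $1$. It has slope $\theta$ on $(x_-,x_+)$ and takes only the values $\pm1$ elsewhere. Gaussian integration by parts gives

$$\frac{E\{X\psi(X)\}}{R(\theta)}=E\int\phi_{R(\theta)}\,d\psi=\theta P(T>\theta)+\frac\theta\kappa D(\theta).$$

This proves the identity in (8).

The jumps of $\psi$ have total size $2-\theta\max(x_+-x_-,0)$. By (6),

$$x_+\le2/\theta-\bar U(\theta/2),\qquad x_-\ge-1/\theta-\bar U(\theta).$$

The total is therefore positive when $\bar U(\theta/2)-\bar U(\theta)>1/\theta$. Given $\beta$, this difference is a constant plus the Wiener integral of $\{2(\vartheta\wedge\theta/2)-\vartheta\}/\theta$, where $\vartheta(r)$ is the length of $\{u\le\theta:R(u)>r\}$. The integrand is positive on $(R(\theta/2),R_\circ)$, which is nonempty by Lemma 2. The difference is thus a nondegenerate normal variable, and $D(\theta)>0$.

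The statement on $\Delta_p$ follows from (2) and Theorem 1. For normal errors, $\mathrm{df}_k/n=E\{d(\tilde\mu_k)\mid K\}$. Since $\tilde\mu_k$ is an average of projections of $Y$, we have $|d(\tilde\mu_k)|\le\|\varepsilon\|\|Y\|/(n\sigma^2)$, which is bounded in $L^2$. Hence $d(\tilde\mu_k)$ converges in $L^1$, and so does its conditional expectation. □

### C.3 Proof of Theorem 4

The vector $\varepsilon'=\varepsilon+\zeta$ satisfies Assumption 3 with the same $\sigma$. By (16), $\varepsilon'^Tr_k'/n\approx\sigma^2\alpha(\theta)$, uniformly in $k$. Write $\zeta=c\varepsilon'+\zeta_\perp$, with $\zeta_\perp\perp\varepsilon'$. Since $\zeta^T\varepsilon=O_P(\tau_n\sqrt n)$ and $n\tau_n^2\to\infty$,

$$c=\frac{\|\zeta\|^2+\zeta^T\varepsilon}{\|\varepsilon'\|^2}=\frac{\tau_n^2}{\sigma^2}\{1+o_P(1)\}.$$

Condition on $\varepsilon$ and $\zeta$. Let $O$ be uniformly distributed on the orthogonal matrices that fix $\varepsilon'$, independently of $K$. Replacing $K$ by $OK$ preserves its law and replaces every $r_k'$ by $Or_k'$. Concentration on the sphere and a union bound over $k$ give

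$$\max_k|\zeta_\perp^Tr_k'|=O_P\big(\|\zeta\|\,\|Y+\zeta\|\sqrt{\log n/n}\big)=O_P\big(\tau_n\sqrt{n\log n}\big)=o_P(n\tau_n^2).$$

Hence $\hat\alpha_k\approx\alpha(\theta)$ uniformly. By (17), $\hat\sigma^2\to\sigma^2$ in probability. The first claim now follows from Theorem 1.

It follows that $\mathrm{PE}(\hat\mu_{\hat k})-\min_k\mathrm{PE}(\hat\mu_k)\to0$ in probability. It remains to bound the minimum from below. Since $Q_kr_k=0$, we have $\mathrm{PE}(\hat\mu_k)\ge\|Q_k\varepsilon\|^2/n$. If $\pi$ is not the point mass at zero, part 4 of Lemma 2 gives $\gamma^2>\sigma^2$ at $s^{-1}(s_1)$. By (16), the minimum is then bounded away from zero with probability tending to one. □
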